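# Search and Counting Are Universal for $O(\sqrt n)$-Query Quantum Computation of Symmetric Statistics of IID Data, with an Application to Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Which statistical computations can a quantum computer accelerate, and by what means? We study this question for symmetric functions of $n$ iid records, with cost measured by the number of queries to the data. Unless such a statistic is nearly constant, computing it takes at least order $\sqrt n$ quantum queries or order $n$ classical queries. Our main theorem identifies the statistics that attain the quantum limit. A statistic can be computed to each fixed accuracy with $O(\sqrt n)$ quantum queries if and only if it can be computed to each fixed accuracy by a bounded number of Grover searches and weighted quantum countings under classical control. The procedure may depend on the distribution of the data. The bound on its number of calls does not depend on $n$, the finite sample space, the distribution, or the dimension of the statistic. In a Gaussian linear model with a fixed number of predictors and bounded variance inflation, we show that finding the exact BIC-optimal subset takes $\Theta(\sqrt n)$ quantum and $\Theta(n)$ classical queries at the hardest coefficient values. In contrast, Pearson's test with $N\le n$ equiprobable cells does not attain the quantum limit when $N\to\infty$.

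**KEYWORDS** Grover's algorithm; Hoeffding decomposition; Quantum counting; Query complexity; U-statistics; Variable selection

## 1. Introduction

Quantum algorithms are now available for means, quantiles, regression, and model selection. They have been found one problem at a time. A statistician with a new estimator or test has little guidance on whether a speedup exists or which quantum technique would deliver it.

Ma et al. (2025) propose bisection Grover's search (BGS) for selecting protein markers in CITE-seq data. BGS alternates two subroutines, Grover search and quantum counting, and measures after each. Their article closes by asking which statistical problems call for a quantum computer, and notes that no general answer is known.

In this article, we answer that question for the largest speedup that is possible in the sample size. The answer has the same architecture as BGS, with the two subroutines applied to the records instead of the candidate models. On iid data, every symmetric statistic that a quantum computer can evaluate with $O(\sqrt n)$ queries can be evaluated by boundedly many searches and weighted countings.

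*Context and background.* A quantum algorithm can query the rows of a stored dataset in superposition. With order $\sqrt n$ queries, Grover search retrieves a few exceptional rows. With the same budget, quantum counting and its weighted form recover a sample mean to within a small fraction of its standard error (Brassard, Høyer, and Tapp 1998; Kothari and O'Donnell 2023). This budget also allows quantum walks, Fourier sampling, linear system solvers, and coherent nestings of them. Any of these might have reached further statistics. We prove that they do not.

*Statistical formulation.* Let $Z=(Z_1,\ldots,Z_n)$ be iid from $P$, and let $T(Z)$ be unchanged by reordering the records. For example, $Z_i$ may be the expression profile of cell $i$, and $T$ the marker panel selected by the Bayesian information criterion (BIC). The task is to reproduce the value of $T$ on the dataset at hand, with a small average error.

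*Earlier work.* Nayak and Wu (1999) prove quantum lower bounds for means and medians. Ambainis and de Wolf (2001) and Arunachalam, Chen, and Gilani (2026) study functions of random or perturbed bits, including symmetric ones.

Two lines of general results are closest to ours. The first compares worst-case costs for symmetric problems. Following Aaronson and Ambainis (2014) and Chailloux (2019), Huang et al. (2026) show that $q$ quantum queries can be replaced by $O(q^2)$ classical ones. The second concerns uniformly random bits. Dinur et al. (2007) give a classical simulation with a number of queries exponential in $q$, and Turturean (2026) obtains a polynomial number by proving the Aaronson–Ambainis conjecture. When $q$ is of order $\sqrt n$, all of these simulations use at least order $n$ queries, as many as reading the dataset. They do not tell us which statistics attain the quadratic speedup. To our knowledge, no such characterization has been given.

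Our methodological contribution is a recursion that converts an arbitrary $O(\sqrt n)$-query algorithm into searches and countings.

Our theoretical contribution is the proof that boundedly many calls suffice. Its main ingredient is an explicit bound on the correlation between the output of a quantum algorithm and a degenerate U-statistic of any order. No complexity conjecture is used.

Our applied contribution is to determine how the cost of exact BIC selection depends on the number of cells in the Gaussian linear model. We also identify a standard test for which the full speedup is impossible. We report no numerical experiments.

## 2. Methods

### 2.1. Overview

The records take values in a finite set $\mathcal Z$ of bit strings, which may be arbitrarily large. A query is the unitary map $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus Z_i\rangle$, possibly controlled. We count only queries. Loading the data into memory and all other computation are not charged.

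Statistics and outputs take values in the unit ball of a Euclidean space of any dimension. A discrete output, such as a selected subset, is represented by a standard basis vector. An algorithm with output $\hat T$ *computes $T$ with error $\epsilon$* if $E|\hat T-T|\le\epsilon$. For discrete outputs, $E|\hat T-T|=\sqrt2\,\mathbb P(\hat T\ne T)$.

The *shuffled mean output* $F(Z)$ of an algorithm is its expected output, given $Z$, when the records are first put in a uniformly random order. It is a symmetric function. If the algorithm computes a symmetric $T$ with error $\epsilon$, then exchangeability and Jensen's inequality give
$$E|F-T|\le\epsilon. \tag{1}$$
It therefore suffices to reproduce $F$.

### 2.2. Search and Counting

For a set of positions $B\subseteq\{1,\ldots,n\}$ and an integer $K$, define two calls.

- **Search$(B,A)$**, for $A\subseteq\mathcal Z$, lists the records $Z_i\in A$ with $i\in B$. If there are more than $K$, it reports an overflow.
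- **Count$(B,\phi)$**, for $\phi:\mathcal Z\to\mathbb R$, returns $\sum_{i\in B}\phi(Z_i)$ up to an error of at most $K^{-1}\{\sum_{i\in B}\phi(Z_i)^2\}^{1/2}$.

A *$K$-call procedure* is a deterministic classical routine that sees the data only through at most $K$ adaptively chosen calls. Its error for a target $X(Z)$ is $E\sup|\text{output}-X|$, where the supremum is over all permitted answers to Count.

For fixed $K$ and a fixed failure probability, both calls cost $O(\sqrt n)$ queries. Search is repeated Grover search (Boyer et al. 1998). For Count we use Theorem 1.1 of Kothari and O'Donnell (2023): the mean of a list of reals with standard deviation $\sigma$ can be estimated within $\sigma/r$, with probability at least $1-\eta$, using $O(r\log(1/\eta))$ queries. We take $r=K\sqrt n$. When $\phi$ is an indicator, Count is ordinary quantum counting.

### 2.3. Splitting a Hoeffding Kernel

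Norms and inner products of functions are taken in $L^2$ of the relevant power of $P$. Let $Qg=g-Pg$, where $Pg=\int g\,dP$. A kernel is *degenerate* if it has mean zero in each argument. A symmetric $F$ has the orthogonal decomposition (Hoeffding 1948)
$$F=EF+\sum_{\ell\ge1}F^{=\ell},\qquad F^{=\ell}=\sum_{|S|=\ell}\pi_\ell F(Z_S),\qquad \pi_\ell F=Q^{\otimes\ell}E[F\mid Z_1,\ldots,Z_\ell].$$
Let $\nu_B(g)=n^{-1/2}\sum_{i\in B}\{g(Z_i)-Pg\}$. For disjoint blocks $B_1,\ldots,B_\ell$, write $\nu(f)$ for the result of applying $\nu_{B_j}$ to the $j$th argument of $f$ for every $j$. Orthogonality gives
$$E|\nu(f)|^2\le\|f\|^2. \tag{2}$$
We will approximate $F-EF$ by boundedly many terms $\nu(f)$ with $f=n^{\ell/2}\pi_\ell F$.

To evaluate one such term, fix $\delta>0$ and define the set of exceptional records
$$A=\{z:\|f(z,\cdot)\|^2>\delta n\}.$$
Take a singular value decomposition
$$1_{A^c}(z)f(z,\cdot)=\sum_k s_k\phi_k(z)g_k(\cdot),\qquad s_1\ge s_2\ge\cdots>0,$$
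and let $d$ be the number of $k$ with $s_k^2>\delta$. Then $nP(A)$ and $d$ are at most $\|f\|^2/\delta$. Since the $\phi_k$ vanish on $A$,
$$Rg=1_Ag+\sum_{k\le d}\langle\phi_k,g\rangle\phi_k$$
is an orthogonal projection. With $\phi_0=1_A/\sqrt{P(A)}$, or $\phi_0=0$ if $P(A)=0$,
$$\nu_B(Rg)=\sum_{i\in B:\,Z_i\in A}\frac{g(Z_i)}{\sqrt n}-|B|\sqrt{\frac{P(A)}n}\,\langle\phi_0,g\rangle+\sum_{k=1}^d\nu_B(\phi_k)\langle\phi_k,g\rangle. \tag{3}$$
Call a functional a *contraction* if it is $g\mapsto g(z)/\sqrt n$ or $g\mapsto\langle\phi,g\rangle$ with $\|\phi\|\le1$. One search and $d$ countings determine (3), approximately, as a linear combination of contractions.

Let $R_S$ apply $R$ to the arguments in $S$. Then
$$f=\sum_{\emptyset\ne S\subseteq\{1,\ldots,\ell\}}(-1)^{|S|+1}R_Sf+(I-R)^{\otimes\ell}f. \tag{4}$$
For a general kernel, the last term can be all of $f$. We prove that it is negligible when $f$ comes from an $O(\sqrt n)$-query algorithm.

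### 2.4. The Search-and-Count Algorithm

Algorithm 1 evaluates the other terms of (4) recursively. Its thresholds are chosen in Section C.

**Algorithm 1** Search-and-count evaluation of $\nu(f)$

> **Input:** A kernel $f$ of order $\ell$ and disjoint blocks $B_1,\ldots,B_\ell$.
>
> (a) If $\ell=0$, return $f$. Otherwise compute $A,\phi_1,\ldots,\phi_d$ from $f$.
>
> (b) For every $j$ and $k$, call Search$(B_j,A)$ and Count$(B_j,\phi_k)$. Return $0$ if a search finds too many records.
>
> (c) For each nonempty $S$, substitute (3) into the arguments $j\in S$ of $\nu(R_Sf)$. Evaluate each resulting kernel of order $\ell-|S|$ recursively on the remaining blocks.
>
> **Output:** The sum of these estimates, with the signs in (4).

## 3. Theoretical Analysis

All proofs are in the supplementary material. We first show that $\sqrt n$ is the relevant budget. Define the spread of a statistic by $s(T)=\min_cE|T-c|$.

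**Theorem 3.1 (Square-root barrier).** On iid records, the shuffled mean output of a $q$-query quantum algorithm satisfies
$$E|F-EF|^2\le16q^2/n.$$
Computing a symmetric $T$ with error $\epsilon<s(T)$ requires at least $\{s(T)-\epsilon\}\sqrt n/4$ quantum queries. It requires at least $\{s(T)-\epsilon\}^2n$ classical queries.

*Remark.* This is an average-case counterpart of the quadratic relation of Huang et al. (2026). We prove it directly, because the same estimate is needed for our main result.

**Theorem 3.2 (Universality of search and counting).** For every $C\ge1$ and $\epsilon>0$ there is an integer $K=K(C,\epsilon)$ with the following property. Let the $n$ records be iid from any distribution $P$ on a finite set. Let $F$ be the shuffled mean output of a quantum algorithm with at most $C\sqrt n$ queries. Then some $K$-call procedure, depending on $P$ and $F$, computes $F$ with error $\epsilon$. It searches only sets with $nP(A)\le K$ and counts only functions with $P\phi^2\le1$.

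**Corollary 3.3 (Classification).** Let $T_n$ be a symmetric statistic of $n$ iid records from $P_n$. The finite sample space and the output dimension may vary with $n$, and algorithms may depend on $P_n$. The following are equivalent.

1. For every $\epsilon>0$, $T_n$ can be computed with error $\epsilon$ using $O(\sqrt n)$ quantum queries.
2. For every $\epsilon>0$ there is a $K$ such that every $T_n$ is computed with error $\epsilon$ by a $K$-call procedure.

Thus, among statistics with spread bounded away from zero, the speedup is at most quadratic. It is fully quadratic exactly for those in part 2.

In a regular parametric model, the procedure need not know the parameter.

**Corollary 3.4 (Unknown parameter).** Let $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^k\}$ be a model on a finite set. Suppose that, for some function $g$ and constant $L$, we have $E_\theta g=\theta$ and $E_\theta|g|^2\le L$. Suppose also that $\chi^2(P_\theta\|P_{\theta'})\le L|\theta-\theta'|^2$ whenever $|\theta-\theta'|\le1/L$. For $F$ as in Theorem 3.2, a single $K(C,\epsilon,k,L)$-call procedure computes $F$ with error $\epsilon$ under every $P_\theta$.

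The proof of Theorem 3.2 rests on the next inequality. For a symmetric kernel $h$, put
$$\lambda(h)=\sup_{\|\phi\|\le1}\Big\|\int\phi(z)h(z,\cdot)\,dP(z)\Big\|^2,\qquad \tau(h)=\max_z\|h(z,\cdot)\|^2.$$
The first quantity measures dependence on a single sample mean, and the second measures dependence on a single record. Related quantities govern central limit theorems for degenerate U-statistics (Hall 1984).

**Theorem 3.5 (Correlation with degenerate U-statistics).** Let $h$ be a real, symmetric, degenerate kernel of order $\ell\ge1$ with $\|h\|\le1$. For any quantum algorithm with $q\ge1$ queries to iid records and output in $[-1,1]$,
$$\Big|E\Big[F\sum_{i_1,\ldots,i_\ell\ \mathrm{distinct}}h(Z_{i_1},\ldots,Z_{i_\ell})\Big]\Big|\le\ell(4q)^{\ell-1}\Big\{20q\sqrt{\lambda(h)}+6\sqrt q\,\tau(h)^{1/4}+\ell\Big\}. \tag{5}$$

*Remark.* The constant $K$ in our proof grows very rapidly with $C$ and $1/\epsilon$. The classification therefore does not cover budgets such as $\sqrt n\log n$. Inequality (5) holds at every budget.

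## 4. Application

### 4.1. Exact Best Subset Selection

Consider iid records $z_i=(x_i,y_i)$ from
$$y_i=x_i^\top\beta+e_i,\qquad x_i\sim N_p(0,\Sigma),\qquad e_i\sim N(0,\sigma^2), \tag{6}$$
where $e_i$ is independent of $x_i$, $\Sigma\succ0$, $\sigma>0$, and $n>p$. Let $\mathcal A^*$ minimize
$$\mathrm{BIC}(\mathcal A)=n\log\mathrm{RSS}(\mathcal A)+|\mathcal A|\log n,$$
where RSS is the residual sum of squares. Let $\kappa\ge\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}$ bound the variance inflation factors. The simulation design of Ma et al. (2025) allows $\kappa=3$.

The upper bound below assumes that enough digits are stored for rounding to be negligible. The lower bound holds at every finite precision.

**Theorem 4.1 (Cost of exact BIC selection).** Under model (6), the following hold.

1. Given $\kappa$ and $\epsilon\in(0,1/2)$, but not $\beta$, $\Sigma$, or $\sigma$, a quantum algorithm returns $\mathcal A^*$ with probability at least $1-\epsilon$ using $O(p^5\kappa^{1/2}\epsilon^{-2}\sqrt n)$ queries. Its search over models uses $O(2^{p/2}\log(1/\epsilon))$ BIC evaluations on a $(p+1)\times(p+1)$ matrix and no further queries.
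2. There is an absolute constant $n_1$ such that, for $n\ge\max(2p,n_1)$ and any $\Sigma$ and $\sigma$, some $\beta$ has the following property. Returning $\mathcal A^*$ with probability at least $3/4$ requires at least $\sqrt n/8$ quantum queries, or at least $n/4$ classical queries.

*Remark.* Ma et al. (2025) suggest evaluating BIC with quantum regression routines whose cost is logarithmic in $n$. For fixed $p$ and query access to the records, part 2 shows that no such routine is accurate enough to reproduce the BIC choice for all $\beta$. The hard cases have a coefficient near the selection threshold. A quadratic advantage in $n$ does hold, against every classical algorithm.

*Remark.* The general spectral approximation of Apers and Gribling (2023) costs $\tilde O(\sqrt{np}/\eta)$ queries at relative accuracy $\eta$. Our analysis uses $\eta$ of order $n^{-1/2}$, where that bound is linear in $n$.

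### 4.2. Goodness of Fit with Many Cells

**Corollary 4.2 (Pearson's test).** Let $P_n$ be uniform on $N\le n$ cells, with $N\to\infty$. For each fixed asymptotic level there is an $\epsilon>0$ such that reproducing the decision of Pearson's test with error $\epsilon$ requires
$$\Omega\big(\min\{n^{1/2}N^{1/4},\,n^{2/3}\}\big)$$
quantum queries.

Any unbounded growth in the number of cells therefore rules out an $O(\sqrt n)$ algorithm. The exponent $2/3$ is the one known for element distinctness (Aaronson and Shi 2004).

## 5. Conclusion

For symmetric statistics of iid data, the full quadratic speedup in data queries is available exactly when the statistic is approximately determined by a few exceptional records and a few sample means. The later searches and means may be chosen in light of the records already found. Exact BIC selection in a fixed-dimensional Gaussian model with bounded variance inflation attains this speedup, and Pearson's test with many equiprobable cells does not.

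Two questions remain open. The first is whether $K$ can be polynomial in $C/\epsilon$, which would extend the classification to $n^{1/2+o(1)}$ queries. The second is when the classical part of the procedure can be carried out efficiently.

## Supplementary Materials

### A. Preliminaries and Proof of Theorem 3.1

Discard the points of $\mathcal Z$ that have probability zero. In the Fourier basis of the answer register, a query has the form
$$O(Z)=\sum_\omega\chi_\omega(Z_{i_\omega})\Pi_\omega ,$$
where $|\chi_\omega|=1$ and the $\Pi_\omega$ are orthogonal projections summing to $I$. From now on, any operator of this form is called a query. The form is preserved by adjoints and by conjugation with a fixed unitary, so the gates between queries can be absorbed.

Treating the shuffle as part of the algorithm, coordinate $y$ of the mean output is
$$F_y=\langle\xi,\,O_t\cdots O_{t_0+1}\Lambda_yO_{t_0}\cdots O_1\xi\rangle,\qquad t=2q,\quad t_0=q. \tag{A.1}$$
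Here $\xi$ is a unit vector, and the output observables $\Lambda_y$ are Hermitian with $\sum_y\Lambda_y^2\preceq I$. A scalar output can be randomly rounded to $\pm1$ without changing its mean. Its observable is then unitary and can be moved to the right by conjugating the queries. Hence, for scalar outputs, (A.1) also holds with $t_0=0$.

We let queries act on the workspace tensored with $L^2(P)^{\otimes n}$. Let $u$ be the constant function $1$, and let $\Omega=\xi\otimes u^{\otimes n}$. For an operator $x$ on $L^2(P)$, let $\Gamma(x)=\sum_ix^{(i)}$, where $x^{(i)}$ acts on factor $i$. For real $\phi$ with $P\phi=0$, define
$$a(\phi)=\Gamma(|u\rangle\langle\phi|).$$
Fix a real orthonormal basis $(e_r)$ of $u^\perp$, and write $a_r=a(e_r)$ and $a_{\mathbf r}=a_{r_1}\cdots a_{r_j}$. These operators commute with each other and with all workspace operators.

The norm of an indexed family of vectors is the square root of the sum of their squared norms. We measure progress by commutators, as in the adversary method (Ambainis 2002).

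**Lemma A.1.** Let $\Psi$ be obtained from $\Omega$ by $s$ queries, with at most one insertion of the family $(\Lambda_y)$. For every query $O$, with $\mathbf r$ ranging over $j$-tuples and $0^0=1$,
$$\|(a_{\mathbf r}\Psi)_{\mathbf r}\|\le(2s)^j,\qquad \|([a_{\mathbf r},O]\Psi)_{\mathbf r}\|\le(2s+2)^j-(2s)^j.$$

*Proof.* Let $x_r=|u\rangle\langle e_r|$, and let $M_\omega$ be multiplication by $\chi_\omega$. Then
$$[a_r,O]=\sum_\omega\Pi_\omega\otimes[x_r,M_\omega]^{(i_\omega)}.$$
Since $x_rx_{r'}=0$, we have $[x_r,[x_{r'},M]]=-x_rMx_{r'}-x_{r'}Mx_r$, and triple commutators vanish. Also $\sum_rx_r^\dagger x_r\preceq I$, and the $\Pi_\omega$ are orthogonal. Hence, for any vector $w$,
$$\|([a_r,O]w)_r\|\le2\|w\|,\qquad\|([a_r,[a_{r'},O]]w)_{r,r'}\|\le2\|w\|. \tag{A.2}$$
Moving the factors of $a_{\mathbf r}$ past $O$ gives
$$[a_{\mathbf r},O]=\sum_b[a_{r_b},O]\,a_{\mathbf r\setminus b}+\sum_{b<b'}[a_{r_b},[a_{r_{b'}},O]]\,a_{\mathbf r\setminus\{b,b'\}}. \tag{A.3}$$
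Suppose that the first claim holds after $s$ queries for every $j$. The norm in the second claim is then at most
$$2j(2s)^{j-1}+j(j-1)(2s)^{j-2}\le(2s+2)^j-(2s)^j.$$
The triangle inequality gives the first claim after $s+1$ queries. The induction starts from $a_r\Omega=0$, and inserting $(\Lambda_y)$ increases none of the norms $\|(a_{\mathbf r}\Psi)_{\mathbf r}\|$. ∎

*Proof of Theorem 3.1.* By (A.1) and Lemma A.1, $\sum_r\|a_rF\|^2\le16q^2$. Put $k_r=\int e_r(z)\pi_\ell F(z,\cdot)\,dP(z)$. Then
$$a_rF^{=\ell}=(n-\ell+1)\sum_{|S|=\ell-1}k_r(Z_S).$$
These functions are orthogonal for different $\ell$. Since $(n-\ell+1)\binom n{\ell-1}=\ell\binom n\ell$, we obtain
$$\sum_{\ell=1}^n\ell(n-\ell+1)\|F^{=\ell}\|^2\le16q^2. \tag{A.4}$$
Each weight is at least $n$, which proves the variance bound. By (1), $s(T)\le E|T-EF|\le\epsilon+4q/\sqrt n$.

After a shuffle, a classical algorithm that reads $q$ distinct positions sees a uniform sample without replacement. Its $F$ is therefore a U-statistic of order $q$ with a kernel in the unit ball. The variance of such a statistic is at most $q/n$ times that of its symmetric kernel (Hoeffding 1948). Thus $s(T)\le\epsilon+\sqrt{q/n}$. ∎

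The same proof applies when $T$ depends on continuous records and the algorithm queries a finite encoding of each record.

### B. Proof of Theorem 3.5

The next lemma is the central estimate. Its proof uses the compressed representation of Zhandry (2019).

**Lemma B.1.** Let $v=(v_k)$ be a real vector-valued function on $\mathcal Z$ with $Ev=0$, $E|v|^2\le1$, $Evv^\top\preceq\lambda I$, and $|v|^2\le\tau$. If $V$ is a product of at most $t$ queries, then
$$\|([a(v_k)^\dagger,V]\Omega)_k\|\le10t\sqrt\lambda+4\sqrt t\,\tau^{1/4}.$$

*Proof.* We may assume $\lambda\le1$. Identify functions with multiplication operators, and put $W_k=\Gamma(Qv_kQ)$. Multiplication by $\sum_iv_k(Z_i)$ equals $a(v_k)^\dagger+a(v_k)+W_k$, and it commutes with $V$. The last two summands annihilate $\Omega$, so
$$[a(v_k)^\dagger,V]\Omega=-a(v_k)V\Omega-W_kV\Omega.$$
The matrix $(\langle v_k,e_r\rangle)$ has operator norm at most $\sqrt\lambda$. Lemma A.1 therefore gives $\|(a(v_k)V\Omega)_k\|\le2t\sqrt\lambda$.

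For the second term, adjoin to $L^2(P)$ an orthogonal unit vector $|\bot\rangle$. Let $J$ be the isometry that sends $u$ to $|\bot\rangle$ and fixes $u^\perp$. The enlarged space has an orthonormal basis indexed by $\mathcal Z\cup\{\bot\}$, formed by the normalized point indicators and $|\bot\rangle$. Extend every function $g$ by $g(\bot)=0$. Then $J^\dagger gJ=QgQ$.

Let $\Phi_s$ be the state after $s$ queries of $V$. Let $\sigma_s$ be the expectation of $|\sum_iv(z_i)|^2$ when $J^{\otimes n}\Phi_s$ is measured in this basis. Since $W_k$ is the compression of multiplication by $\sum_iv_k(z_i)$,
$$\|(W_k\Phi_s)_k\|^2\le\sigma_s,\qquad\sigma_0=0.$$

Consider the next query. Decompose the state according to its projections $\Pi_\omega$ and the labels $z_j$ at the positions $j\ne i_\omega$. Each component is a vector $\zeta$ in the workspace tensored with $L^2(P)$, and the query sends it to $M_\omega\zeta$. Put $w=\sum_{j\ne i_\omega}v(z_j)$ and $g=2w\cdot v+|v|^2$. This component contributes
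$$\langle\zeta,(|w|^2+QgQ)\zeta\rangle$$
to $\sigma_s$.

The operator $g-QgQ=|u\rangle\langle u|g+Qg|u\rangle\langle u|$ has norm at most $2\|g\|$, where $\|g\|$ is the $L^2(P)$ norm. Moreover, $M_\omega$ commutes with $g$. The contribution therefore changes by at most
$$4\|g\|\,\|\zeta\|^2\le4\big(2\sqrt\lambda\,|w|+\sqrt\tau\big)\|\zeta\|^2,$$
where we used $E|v|^4\le\tau$. Since $|w|\le|\sum_iv(z_i)|+\sqrt\tau$, the sum of $|w|\|\zeta\|^2$ over all components is at most $\sqrt{\sigma_s}+\sqrt\tau$. Hence
$$\sigma_{s+1}\le\sigma_s+8\sqrt{\lambda\sigma_s}+12\sqrt\tau.$$
The maximum $\sigma^*$ of the $\sigma_s$ satisfies $\sigma^*\le8t\sqrt{\lambda\sigma^*}+12t\sqrt\tau$. Thus $\sqrt{\sigma^*}\le8t\sqrt\lambda+4\sqrt t\,\tau^{1/4}$, and the lemma follows. ∎

*Proof of Theorem 3.5.* We allow vector-valued $F$ and $h$, with $\|h\|\le1$. Expand $h_y=\sum_{\mathbf r}h_{y,\mathbf r}\,e_{r_1}\otimes\cdots\otimes e_{r_\ell}$, and put
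$$a_{h_y}=\sum_{\mathbf r}h_{y,\mathbf r}a_{\mathbf r},\qquad\mu(h)=\sup_{|w|=1}\|w\cdot h\|^2.$$
In the notation of (A.1), for $s\ge t_0$, let
$$\Psi=O_{t_0}\cdots O_1\Omega,\qquad\Psi_{s,y}=O_s\cdots O_{t_0+1}\Lambda_y\Psi,\qquad\Phi_s=O_{s+1}^\dagger\cdots O_t^\dagger\Omega.$$
Terms of $a_{\mathbf r}$ that use a position twice vanish. The expectation in (5), with an inner product between $F$ and $h$, is therefore $I(h)=\sum_y\langle\Omega,a_{h_y}\Psi_{t,y}\rangle$. Telescoping gives
$$I(h)=\sum_y\langle\Lambda_y\Phi_{t_0},a_{h_y}\Psi\rangle+\sum_{s>t_0}\sum_y\langle\Phi_s,[a_{h_y},O_s]\Psi_{s-1,y}\rangle.$$
By Cauchy–Schwarz and Lemma A.1, the first sum has modulus at most $\sqrt{\mu(h)}\,(2t_0)^\ell$.

Expand the second sum by (A.3). By Cauchy–Schwarz over $(y,\mathbf r)$, (A.2), and Lemma A.1, the double commutators contribute at most
$$t\,\ell(\ell-1)(2t)^{\ell-2}\le\ell^2(2t)^{\ell-1}.$$

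Let $\mathbf k$ range over $(\ell-1)$-tuples, and put $v_{y,\mathbf k}=\sum_rh_{y,(r,\mathbf k)}e_r$. By symmetry of $h$, the single commutators contribute
$$\ell\sum_{s>t_0}\sum_{y,\mathbf k}\langle\Phi_s,[a(v_{y,\mathbf k}),O_s]\,a_{\mathbf k}\Psi_{s-1,y}\rangle. \tag{B.1}$$
Define families indexed by $(y,\mathbf k)$ as follows:
$$\gamma_{t_0}=(a_{\mathbf k}\Psi_{t_0,y}),\qquad\gamma_s=([a_{\mathbf k},O_s]\Psi_{s-1,y})\quad(s>t_0).$$
Lemma A.1 gives $\sum_s\|\gamma_s\|\le(2t)^{\ell-1}$, and
$$a_{\mathbf k}\Psi_{s-1,y}=\sum_{t_0\le s'<s}O_{s-1}\cdots O_{s'+1}\gamma_{s',y,\mathbf k}.$$
Substitute this identity and sum over $s$ by the product rule for commutators. Then (B.1) becomes
$$\ell\sum_{s'\ge t_0}\sum_{y,\mathbf k}\langle\Omega,[a(v_{y,\mathbf k}),O_t\cdots O_{s'+1}]\,\gamma_{s',y,\mathbf k}\rangle.$$
The vector $v(z)$ lists the coefficients of $h(z,\cdot)$, so it satisfies Lemma B.1 with $\lambda(h)$ and $\tau(h)$. Move each commutator to the left of the inner product and apply that lemma to $V=(O_t\cdots O_{s'+1})^\dagger$. Altogether,
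$$|I(h)|\le\sqrt{\mu(h)}\,(2t_0)^\ell+\ell(2t)^{\ell-1}\big\{10t\sqrt{\lambda(h)}+4\sqrt t\,\tau(h)^{1/4}+\ell\big\}. \tag{B.2}$$
For scalar outputs, take $t_0=0$ and $t=2q$. This proves (5). ∎

**Lemma B.2.** Let $F$ and $h$ be as in Theorem 3.5 but vector-valued, and let $\mathsf B$ be the right side of (5). For every integer $r\ge1$,
$$|I(h)|\le(r+1)\mathsf B+r^{-1/2}(2q)^\ell.$$

*Proof.* Take a singular value decomposition $h=\sum_jw_jh_j$, with orthonormal output vectors $w_j$ and orthogonal scalar kernels $h_j$ of decreasing norms. The tail $h'=\sum_{j>r}w_jh_j$ has $\mu(h')\le1/r$. Each $h_j$, and also $h'$, is symmetric and degenerate, with $\lambda$ and $\tau$ no larger than those of $h$. Apply (5) to $w_j\cdot F$ and $h_j$ for $j\le r$, and apply (B.2) to $h'$. ∎

### C. Proofs of Theorem 3.2 and Its Corollaries

Fix $n$ and $P$. For $C\ge1$, let $\mathcal K_\ell(C)$ consist of the kernels
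$$f=c\,n^{\ell/2}\pi_\ell F,\qquad|c|\le C,$$
where $F$ is the shuffled mean output of an algorithm with at most $C\sqrt n$ queries to $m$ records, and $\max(\ell,n/C)\le m\le n$. Since $\binom m\ell\|\pi_\ell F\|^2\le1$,
$$\|f\|\le\rho:=C(C\ell)^{\ell/2}. \tag{C.1}$$

**Lemma C.1 (Closure).** If $\ell\ge1$ and $n\ge2C\ell$, then applying a contraction to one argument maps $\mathcal K_\ell(C)$ into $\mathcal K_{\ell-1}(2C^2)$.

*Proof.* Fixing records, changing the sign of the output, and mixing algorithms do not increase the number of queries.

For the contraction at $z$, take $F'=\frac12\{F(z,\cdot)-\int F(z',\cdot)\,dP(z')\}$. This is a symmetric mean output on $m-1$ records, and
$$n^{-1/2}f(z,\cdot)=2c\,n^{(\ell-1)/2}\pi_{\ell-1}F'.$$

For the contraction with $\phi$, we may assume $P\phi=0$ because $f$ is degenerate. Put $b=\lfloor m/2\rfloor$ and $w=b^{-1/2}\sum_{i\le b}\phi(Z_i)$. Since $E|w|\le1$, the function $F'=E[wF\mid Z_{b+1},\ldots,Z_m]$ is a mixture of signed restrictions of $F$ and the zero output. It is thus a symmetric mean output on $m-b\ge n/(2C)$ records. By symmetry,
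$$\int\phi(z)f(z,\cdot)\,dP(z)=c\sqrt{n/b}\;n^{(\ell-1)/2}\pi_{\ell-1}F'.$$
Finally, $|c|\sqrt{n/b}\le C\sqrt{3C}\le2C^2$. ∎

**Lemma C.2 (Negligible remainder).** For all $\ell\ge1$, $C$, and $\epsilon>0$, there are $\delta$ and $n_0$, depending only on these quantities, with the following property. If $n\ge n_0$ and $f\in\mathcal K_\ell(C)$, the projection $R$ of Section 2.3 satisfies $\|(I-R)^{\otimes\ell}f\|\le\epsilon$.

*Proof.* Applying $I-R$ to the first argument of $f$ leaves $\sum_{k>d}s_k\phi_k(z)g_k$. Its squared singular values are at most $\delta$. Its section at $z$ has squared norm
$$\sum_{k>d}s_k^2\phi_k(z)^2\le1_{A^c}(z)\|f(z,\cdot)\|^2\le\delta n.$$
Projecting the other arguments preserves both bounds. Put $h_0=(I-R)^{\otimes\ell}f$ and $h=Q^{\otimes\ell}h_0$. Then $h$ is symmetric and degenerate, with $\|h\|\le\rho$, $\lambda(h)\le\delta$, and $\tau(h)\le4\delta n$. Moreover,
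$$\|h_0\|^2=\langle h_0,f\rangle=\langle h,f\rangle=\frac{c\,n^{\ell/2}I(h)}{m(m-1)\cdots(m-\ell+1)},$$
where $I(h)$ is computed on $m$ records. For $n\ge2C\ell$, the denominator is at least $\{n/(2C)\}^\ell$. Apply Lemma B.2 to $h/\rho$. For $\delta\le1$, it gives
$$\|h_0\|^2\le c_{\ell,C}\big\{(r+1)(\delta^{1/4}+n^{-1/2})+r^{-1/2}\big\}.$$
Choose $r$ large, and then choose $\delta$ small and $n_0$ large. ∎

**Lemma C.3 (Correctness of Algorithm 1).** For all $\ell$, $C$, and $\epsilon>0$, there is a $K$, depending only on these quantities, with the following property. For every $f\in\mathcal K_\ell(C)$ and all disjoint blocks $B_1,\ldots,B_\ell$, a $K$-call procedure that accesses only these blocks computes $\nu(f)$ with error $\epsilon$. Its calls satisfy $nP(A)\le K$ and $P\phi^2\le1$.

*Proof.* We use strong induction on $\ell$. For $\ell=0$, the target is a known constant. If $n$ is below a threshold depending only on $(\ell,C,\epsilon)$, searches with $A=\mathcal Z$ read all the blocks. We may therefore assume that $n$ is large.

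Choose $\delta$ by Lemma C.2 with $\epsilon/3$ in place of $\epsilon$. By (2), dropping the last term of (4) costs at most $\epsilon/3$. Put $D=\rho^2/\delta\ge1$, which bounds both $d$ and $nP(A)$.

Return $0$ if some block has more than $H$ records in $A$. This has probability at most $\ell D/H$. The remaining target $\nu(f-(I-R)^{\otimes\ell}f)$ has $L^2$ norm at most $\rho$. The resulting error is thus at most $\rho\sqrt{\ell D/H}$, which is below $\epsilon/3$ for a suitable $H$.

Write (3) for block $j$ as $\sum_\alpha c_{j,\alpha}\alpha$, where $\alpha$ runs over a list of contractions. The list and its coefficients depend only on block $j$, and
$$E\sum_\alpha|c_{j,\alpha}|\le D+\sqrt D+D\le3D.$$
If $K\ge1/\eta$, the error in the coefficient $\nu_{B_j}(\phi_k)$ is at most $\eta\{n^{-1}\sum_{i\in B_j}\phi_k(Z_i)^2\}^{1/2}$. These error bounds also depend only on block $j$, and their sum has expectation at most $D\eta$.

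For nonempty $S$,
$$\nu(R_Sf)=\sum_{(\alpha_j)_{j\in S}}\Big(\prod_{j\in S}c_{j,\alpha_j}\Big)\,\nu_{S^c}(\alpha_Sf).$$
Here $\alpha_S$ applies the chosen contractions, and $\nu_{S^c}$ uses the other blocks. By Lemma C.1, $\alpha_Sf\in\mathcal K_{\ell-|S|}(C')$ for some $C'=C'(\ell,C)$. By (C.1), its norm is at most some $\rho'=\rho'(\ell,C)$.

Condition on the blocks in $S$. Each $\nu_{S^c}(\alpha_Sf)$ then has expected modulus at most $\rho'$, and the induction hypothesis computes it with error $\eta$. By independence of the blocks, the error for $\nu(R_Sf)$, outside the overflow event, is at most
$$(3D+D\eta)^{|S|}(\rho'+\eta)-(3D)^{|S|}\rho'.$$
Choose $\eta$ so that these quantities sum to at most $\epsilon/3$. There are at most $2^\ell(H+D+1)^\ell$ recursive evaluations. The total number of calls is therefore bounded in terms of $(\ell,C,\epsilon)$. ∎

*Proof of Theorem 3.2.* If $n<16C^2$, read all the records with one search. Otherwise $2q\le n/2$. By (A.1), $F$ is a sum of functions of at most $2q$ records, so $F^{=\ell}=0$ for $\ell>n/2$. Inequality (A.4) now gives
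$$\sum_{\ell>L}\|F^{=\ell}\|^2\le32C^2/L.$$

Partition the positions into $M$ blocks of size at most $\lceil n/M\rceil$. At most a fraction $\ell^2/M$ of the $\ell$-subsets meet some block twice. By orthogonality, deleting these subsets from all $F^{=\ell}$ with $\ell\le L$ removes squared norm at most $L^2/M$.

Choose $L$, and then $M$, so that the total removed norm is at most $\epsilon/2$. What remains is the known constant $EF$ plus at most $2^M$ terms $\nu(n^{\ell/2}\pi_\ell F)$, one for each set of $\ell\le L$ blocks. Apply Lemma C.3 to each term with error $2^{-M}\epsilon/2$. Projecting the sum onto the unit ball does not increase the error. ∎

*Proof of Corollary 3.3.* Part 1 implies part 2 by (1) and Theorem 3.2. Conversely, implement each call as in Section 2.2, with failure probability $\epsilon/K$. This takes $O(\sqrt n)$ queries and adds at most $2\epsilon$ to the error. ∎

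*Proof of Corollary 3.4.* Let $\Theta_n$ be a maximal $n^{-1/2}$-separated subset of $\Theta$. Counting the coordinates of $g$ gives an estimate $\tilde\theta$ with $E_\theta\sup|\tilde\theta-\theta|\le2\sqrt{L/n}$. Let $\hat\theta$ be a nearest point of $\Theta_n$. Run the procedure of Theorem 3.2 for $P_{\hat\theta}$ with error $\eta$.

Put $r=1+16\sqrt L/\epsilon$. We may assume $n\ge L^2r^2$, since otherwise one search reads all the data. Outside an event of probability $\epsilon/4$, all permitted answers give $|\hat\theta-\theta|\le r/\sqrt n$. At most $(2r+1)^k$ points $\theta'\in\Theta_n$ are this close to $\theta$.

For each such point, let $e(Z)\le2$ be the worst-case error of its procedure. By Cauchy–Schwarz,
$$E_\theta e\le(E_{\theta'}e^2)^{1/2}(1+Lr^2/n)^{n/2}\le\sqrt{2\eta}\,\exp(Lr^2/2).$$
Choose $\eta$ so that the sum over these points is at most $\epsilon/2$. ∎

### D. Proofs for Section 4

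*Proof of Theorem 4.1, part 1.* Below, $c$ denotes an absolute constant whose value may change. Let $\Xi$ be the covariance of $z_i$, and let $G=\sum_iz_iz_i^\top$. The matrix $G$ determines every BIC value. We estimate it by $\hat G$ and minimize the BIC computed from $\hat G$ by the algorithm of Dürr and Høyer (1996), with failure probability $\epsilon/5$.

If $n\le c_0p^{10}\kappa\epsilon^{-4}$, reading all records is within the query bound, and we take $\hat G=G$. Assume otherwise, where $c_0$ is a large absolute constant.

*Step 1: Estimating $G$.* Read $c(p+\log(1/\epsilon))$ records, and let $\hat\Xi$ be their second-moment matrix. The singular values of a standard Gaussian $m\times(p+1)$ matrix lie within $\sqrt{p+1}+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). Hence, with probability at least $1-\epsilon/5$, both $\hat\Xi$ and $G/n$ lie between $\Xi/2$ and $2\Xi$.

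Put $w_i=\hat\Xi^{-1/2}z_i$. Count every entry of the symmetric matrix $\sum_iw_iw_i^\top$, with total failure probability $\epsilon/5$. The Frobenius error is at most $K^{-1}(\sum_i|w_i|^4)^{1/2}$. Since $|w_i|^2\le2z_i^\top\Xi^{-1}z_i$, Markov's inequality bounds this by $cp\sqrt{n/\epsilon}/K$, except with probability $\epsilon/5$. Also $\sum_iw_iw_i^\top\succeq(n/4)I$.

For $\gamma\le1$, take $K=cp/(\gamma\sqrt\epsilon)$ and transform back. This yields
$$(1-\eta)G\preceq\hat G\preceq(1+\eta)G,\qquad\eta=\gamma/\sqrt n.$$

*Step 2: Perturbation of BIC.* Let $\mathrm{RSS}_0$ and $\hat\beta$ be the residual sum of squares and coefficient vector of the full model. Define
$$D(\mathcal A)=n\{\mathrm{RSS}(\mathcal A)-\mathrm{RSS}_0\}/\mathrm{RSS}_0.$$
Up to a constant, BIC equals $n\log(1+D/n)+|\mathcal A|\log n$. The numerator $\mathrm{RSS}(\mathcal A)-\mathrm{RSS}_0$ is the squared $G$-distance from $\hat\beta$ to the vectors supported on $\mathcal A$.

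Let $\hat D$ and $\tilde\beta$ be the corresponding quantities for $\hat G$. Put $r=(-\hat\beta,1)$ and $b=(\tilde\beta-\hat\beta,0)$. The normal equations give $b^\top\hat Gb=b^\top(\hat G-G)r$, so $(b^\top Gb)^{1/2}\le2\eta\sqrt{\mathrm{RSS}_0}$. Replacing $G$ by $\hat G$ changes squared distances and $\mathrm{RSS}_0$ by factors in $[1-\eta,1+\eta]$. Therefore, for every subset,
$$|\sqrt{\hat D}-\sqrt D|\le2\eta\sqrt D+4\gamma. \tag{D.1}$$

Let $\tilde{\mathcal A}$ minimize the estimated BIC. Let $\mathcal A^\circ$ minimize $U(\mathcal A)=D(\mathcal A)+|\mathcal A|\log n$. Comparison with the full model, together with (D.1) and $p\log n\le n$, shows that $D,\hat D\le cp\log n$ at $\mathcal A^*$, $\tilde{\mathcal A}$, and $\mathcal A^\circ$.

At these three subsets, $|\hat D-D|\le c\gamma\sqrt{p\log n}$, and linearizing the logarithm costs at most $c(p\log n)^2/n$. It follows that $U(\mathcal A^*)$ and $U(\tilde{\mathcal A})$ are both within
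$$\Delta=c\gamma\sqrt{p\log n}+c(p\log n)^2/n$$
of $\min U$. If $\tilde{\mathcal A}\ne\mathcal A^*$, some $j$ belongs to exactly one of them, and then $|g_j|\le\Delta$, where
$$g_j=\min_{\mathcal A\not\ni j}U(\mathcal A)-\min_{\mathcal A\ni j}U(\mathcal A).$$

*Step 3: Near ties are unlikely.* We vary one coordinate at a time, as in the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Let $X$ be the design matrix, and let $e$ be the normalized residual of column $X_j$ on all other columns. Put $s=e^\top y$, and condition on $X$ and $y-se$. Then $s$ is normal with variance $\sigma^2$, and $\hat\sigma^2=\mathrm{RSS}_0/n$ is fixed.

The event in Step 1 implies $\hat\sigma^2\le2\sigma^2$ and $\Sigma/2\preceq X^\top X/n\preceq2\Sigma$. These two conditions depend only on the conditioning variables, so we may assume them.

With $P_{\mathcal A}$ the projection onto the columns in $\mathcal A$,
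$$g_j(s)=\max_{\mathcal A\ni j}V(\mathcal A)-\max_{\mathcal A\not\ni j}V(\mathcal A),\qquad V(\mathcal A)=|P_{\mathcal A}y|^2/\hat\sigma^2-|\mathcal A|\log n.$$
The second maximum does not depend on $s$, so $g_j$ is convex.

Let $\mathcal A$ attain the first maximum, and let $e_{\mathcal A}$ be the normalized residual of $X_j$ on $\mathcal A\setminus\{j\}$. The bounds on $X^\top X$ give $e_{\mathcal A}^\top e\ge(4\kappa)^{-1/2}$. If $g_j(s)\ge-\Delta$ and $\Delta\le\frac12\log n$, then
$$(e_{\mathcal A}^\top y)^2/\hat\sigma^2=\log n+V(\mathcal A)-V(\mathcal A\setminus\{j\})\ge\tfrac12\log n.$$
Thus, at every such point of differentiability,
$$|g_j'(s)|=2|e_{\mathcal A}^\top y|\,(e_{\mathcal A}^\top e)/\hat\sigma^2\ge\sigma^{-1}\sqrt{\log n/(4\kappa)}.$$
A convex function has at most two monotone pieces. The set $\{s:|g_j(s)|\le\Delta\}$ therefore has length at most $8\Delta\sigma\sqrt{\kappa/\log n}$. Summing over $j$, the probability of a near tie is at most
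$$4p\Delta\sqrt{\kappa/\log n}\le c\gamma p^{3/2}\kappa^{1/2}+cp^3\kappa^{1/2}(\log n)^{3/2}/n.$$

Choose $\gamma=\epsilon/(c_1p^{3/2}\kappa^{1/2})$. For large $c_0$ and $c_1$, this probability is at most $\epsilon/5$, and $\Delta\le\frac12\log n$. The five failure probabilities sum to at most $\epsilon$. The number of queries is
$$O\big(p^2K\sqrt n\log(p/\epsilon)\big)=O\big(p^5\kappa^{1/2}\epsilon^{-2}\sqrt n\big).\qquad∎$$

*Proof of Theorem 4.1, part 2.* Set $\beta_1=0$ and let $\beta_2=\cdots=\beta_p$ tend to infinity. In the limit, BIC chooses between the full model and the model without predictor 1. The limiting probability that $1\in\mathcal A^*$ is at most $\mathbb P(t_{n-p}^2>\frac12\log n)$, where $t_{n-p}$ is a Student variable. This is below $1/2$ for $n\ge\max(2p,n_1)$.

Fix $\beta_2,\ldots,\beta_p$ so that the probability is below $1/2$. It is continuous in $\beta_1$ and tends to $1$ as $\beta_1\to\infty$, so it equals $1/2$ for some $\beta_1$. Let $T=1$ if $1\in\mathcal A^*$, and $T=-1$ otherwise. Then $s(T)=1$. An algorithm that finds $\mathcal A^*$ with probability at least $3/4$ computes $T$ with error $1/2$. Theorem 3.1 gives both bounds. ∎

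*Proof of Corollary 4.2.* The standardized Pearson statistic is
$$H=\frac{\sum_{i\ne j}h(Z_i,Z_j)}{\sqrt{2n(n-1)}},\qquad h(z,z')=\frac{N1\{z=z'\}-1}{\sqrt{N-1}}.$$
Here $\|h\|=1$, $\lambda(h)=1/(N-1)$, and $\tau(h)=1$. Theorem 3.5 gives
$$|E[FH]|\le\frac{160q^2}{n\sqrt{N-1}}+\frac{64q^{3/2}}n.$$
For equiprobable cells with $N\to\infty$ and $N\le n$, $H$ converges in distribution to $N(0,1)$ (Morris 1975). Code the decision as $T=\pm1$, with limiting critical value $z$. Since $EH^2=1$, we have $E[TH]\to2\varphi(z)$, where $\varphi$ is the standard normal density.

By (1) and Cauchy–Schwarz, $|E[(F-T)H]|\le\sqrt{2\epsilon}$. Taking $\epsilon=\varphi(z)^2$ keeps $E[FH]$ bounded away from zero, and the claimed bound follows. ∎
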